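# BREAKDOWN POINTS OF PREDICTION OPERATIONS FOR GAUSSIAN PROCESSES UNDER NONANTICIPATING OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider one-step prediction of a stationary Gaussian process whose data are replaced, at i.i.d. times, by outliers that may depend on its present and past. A predictor breaks down when its time-averaged mean-squared error can be driven up to the process variance. Let $\rho$ be the largest correlation between the present datum and a linear combination of the optimal forecasts of future data. For sums of bounded functions of single observations, the supremum of the breakdown points is $\rho/(1+\rho)$. For sums of bounded functions of $m$ consecutive observations, with any fixed $m$, it is $1/2$ if and only if $\rho=1$. For an ARMA$(p,q)$ process, this means $p>q$. For MA(1) and ARMA(1,1) processes with a nonzero, uncancelled moving-average term, we show that an outlier frequency below $1/2$ defeats all predictors, without restriction.

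## I. INTRODUCTION

Papantoni-Kazakos, [11], constructed outlier resistant predictors by adding bounded functions of blocks of $m$ consecutive observations. She measured their resistance by the outlier frequency at which the prediction error reaches the variance of the process. She proved that this breakdown point is positive, and evaluated it for a first-order autoregression with $m=1,2$. We ask how high the breakdown point of such operations can be, and which property of the nominal process decides it.

If the outliers are independent of the process, as in [11], the supremum is one for every nonwhite process (see section II). We therefore let them depend on the data generated so far. A sign reversal then gives the familiar upper bound $1/2$. We show that, for any fixed block size, this bound can be approached if and only if *the present datum can be recovered linearly from the forecasts of the future*. Every nontrivial autoregression has this property, however weak its dependence, and no finite moving average has it. For first-order processes with a moving-average term, we show that even arbitrary nonlinear predictors with unlimited memory stay away from $1/2$.

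Minimax prediction and filtering with independent outliers have been studied by Birmiwal and Papantoni-Kazakos, [2], and Ruckdeschel, [13]. Data-dependent replacement outliers appear in Martin and Yohai, [9], and our nonanticipating version resembles the malicious noise of Valiant, [14]. The closest work on the model is that of Chen et al., [3], who bound the excess risk of a robust Kalman filter at every frequency below $1/2$ of adversarial outliers at random times. Such bounds do not decide whether the constant predictor can be beaten. Breakdown as a loss of information has been studied for estimators of time series *parameters* (see Genton and Lucas, [6], [7], and Muler et al., [10]). For the classical notion of breakdown, Davies and Gather, [4], trace the known upper bounds to equivariance. Our bounds concern a different notion and impose no equivariance. We know of no earlier work that relates the highest breakdown point of prediction to the structure of the process.

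Section II contains the model and the definitions. In section III, we treat block operations for general Gaussian processes. In section IV, we treat first-order processes, including unrestricted predictors. Section V summarizes the results and states what remains open. The proofs are in the Appendix.

## II. PRELIMINARIES

Let the nominal process $\{X_n,\ -\infty<n<\infty\}$ be stationary and Gaussian, with zero mean and unit variance. The observations are

$$Y_n=(1-V_n)X_n+V_nZ_n,\qquad n=1,2,\dots \tag{1}$$

where the $V_n$ are i.i.d. binary variables, independent of $X$, with $P(V_n=1)=\varepsilon$. We call $Z=\{Z_n\}$ a *nonanticipating contamination at level $\varepsilon$* if each $Z_n$ is a measurable function of $\{X_k,\ k\le n\}$, of $\{V_k,\ k<n\}$, and of auxiliary randomness independent of $(X,V)$. In particular, $Z_n$ may depend on $Y_1^{n-1}=(Y_1,\dots,Y_{n-1})$. Any such contamination can be imitated at a higher level, by setting $Z_n=X_n$ at random.

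For a sequence $g=\{g_n\}$ of predictors, we define the error and the breakdown point by

$$e(Z,g)=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N E\{[X_n-g_n(Y_1^{n-1})]^2\}, \tag{2}$$

$$\varepsilon_g^*=\sup\{\varepsilon:\ \sup_Z e(Z,g)<1\}. \tag{3}$$

Here $Z$ ranges over the nonanticipating contaminations at level $\varepsilon$, and $\sup\emptyset=0$.

This adapts the definition in [11] in three ways. We take the worst outliers, instead of infinite ones. We use a strict inequality, to exclude the zero predictor. We also average over time, because $Z$ need not be stationary.

Let $\mathcal G_m$ be the class of *block operations*

$$g_n(y_1^{n-1})=\sum_{j=1}^{n-m}\psi_j(y_{n-j-m+1}^{\,n-j}),\qquad \sum_{j\ge1}\sup|\psi_j|<\infty, \tag{4}$$

with measurable $\psi_j:R^m\to R$. It contains every bounded time-invariant function of the last $m$ observations. It also contains the steady-state form of the operations in [11], when the linear prediction coefficients are absolutely summable. If $g\in\mathcal G_m$ and $(X,Y)$ is stationary, the terms in (2) converge, and the averaging has no effect.

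Let $\varepsilon_m^*$ be the supremum of $\varepsilon_g^*$ over $\mathcal G_m$, and let $\varepsilon^*$ be its supremum over all measurable predictors. Then $\varepsilon_1^*\le\varepsilon_2^*\le\dots\le\varepsilon^*$.

We write $\phi$ for the standard Gaussian density, $\|\cdot\|$ for the $L^2$ norm, and $\kappa=\sqrt{2/\pi}$. If the outliers are independent of $X$, then
$$E\{X_n\operatorname{sgn}Y_{n-j}\}=(1-\varepsilon)\kappa E\{X_0X_j\}.$$
Unless $X$ is white, a small multiple of one sign then has error below one, at any given $\varepsilon<1$. This is why we admit dependent outliers.

Finally, let $\hat X_{k|n}=E\{X_k\mid X_j,\ j\le n\}$. The *predictor space* of Akaike, [1], is

$$\mathcal P_n=\overline{\operatorname{span}}\{\hat X_{n+j|n}:\ j\ge1\}. \tag{5}$$

Let $T_n$ be the orthogonal projection of $X_n$ on $\mathcal P_n$, and put

$$\rho=\|T_n\|. \tag{6}$$

Thus $\rho$ is the largest correlation of $X_n$ with an element of $\mathcal P_n$, and $\rho=1$ if and only if $X_n\in\mathcal P_n$.

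## III. THE HIGHEST BREAKDOWN POINT OF BLOCK OPERATIONS

### Blocks of Size One

**Theorem 1.** *For every stationary Gaussian nominal process,*

$$\varepsilon_1^*=\frac{\rho}{1+\rho}\qquad\text{and}\qquad \varepsilon^*\le\frac12 . \tag{7}$$

*The value $\varepsilon_1^*$ is approached by finite linear combinations of the signs of the observations.*

The use of signs is classical in minimax bias theory (see Huber, [8]). The choice of their weights is the point here. We combine the forecasts so that they reproduce the present datum as closely as possible, and we apply the same weights to the past signs.

### Blocks of Arbitrary Size

Longer blocks let the predictor check observations against one another, and this can raise the breakdown point (see Theorem 4). The next theorem shows that no block size raises it to $1/2$.

**Theorem 2.** *For every stationary Gaussian nominal process and every $m\ge1$,*

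$$\varepsilon_m^*=\tfrac12\quad\text{if and only if}\quad\rho=1 . \tag{8}$$

In the proof, the outliers occasionally write a prescribed word into the observations. When $\rho<1$, this can be done without creating correlation between the future and any block of $m$ observations. Misleading information is then encoded jointly in the two ends of the word, where shorter blocks cannot see it.

### Evaluation of the Criterion

Let $X$ be purely nondeterministic, with Wold representation $X_n=\sigma\sum_{j\ge0}h_jW_{n-j}$. Here $h_0=1$ and the $W_n$ are independent standard Gaussian variables. Put $h(z)=\sum h_jz^j$.

We call $X$ an ARMA$(p,q)$ process if $h=\Theta/A$, where

$$A(z)=1-\sum_{i=1}^pa_iz^i,\qquad \Theta(z)=\sum_{j=0}^q\theta_jz^j,\qquad\theta_0=1,$$

are coprime and have exact degrees $p$ and $q$. The polynomial $A$ has no zeros in $|z|\le1$, and $\Theta$ has none in $|z|<1$.

A *pseudocontinuation* of $h$ is a quotient of bounded analytic functions on $|z|>1$ whose boundary values agree almost everywhere with those of $h$.

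**Theorem 3.** *Let $X$ be purely nondeterministic.*

*(a) If $X$ is ARMA$(p,q)$, then $\rho=1$ for $p>q$, and $\rho^2=1-\sigma^2\theta_q^2$ for $p\le q$.*

*(b) If $h$ has no pseudocontinuation, then $\rho=1$.*

*(c) Let the spectral density be positive and real-analytic, and fix $m$. Then $\varepsilon_m^*<1/2$ if and only if $X$ is ARMA$(p,q)$ with $p\le q$.*

The function theory behind (b) and (c) is due to Douglas, Shapiro and Shields, [5].

For $p>q$, the operations in Theorem 1 are explicit. The autoregressive recursion gives $a_pX_n=\hat X_{n+p|n}-\sum_{i=1}^{p-1}a_i\hat X_{n+p-i|n}$, which leads to

$$g_n=\frac{t}{a_p}\Big[\operatorname{sgn}y_{n-p}-\sum_{i=1}^{p-1}a_i\operatorname{sgn}y_{n-p+i}\Big]. \tag{9}$$

The breakdown point of (9) tends to $1/2$ as $t\downarrow0$. Its weights come from the reversed autoregressive polynomial, and generally differ from the linear prediction coefficients.

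## IV. FIRST-ORDER NOMINAL PROCESSES

In this section,

$$X_n=aX_{n-1}+\sigma(W_n+\theta W_{n-1}),\qquad |a|<1,\quad|\theta|\le1,\quad a+\theta\ne0, \tag{10}$$

where $\sigma^2=(1-a^2)/(1+2a\theta+\theta^2)$.

### Case m=1

Theorems 1 and 3 give

$$\varepsilon_1^*=\frac{1+a\theta}{1+a\theta+\sqrt{1+2a\theta+\theta^2}} . \tag{11}$$

This takes every value in $(0,1/2]$ as the parameters vary. For $a=0$ and $|\theta|=1$, it equals $\sqrt2-1$.

### Case m=2

The worst outliers for $m=1$ are rarely near zero. A small observation is therefore probably genuine, and the sign that follows it deserves more weight.

**Theorem 4.** *If $a=0$ and $\theta\ne0$ in (10), then $\varepsilon_2^*>\varepsilon_1^*$.*

### Unrestricted Operations

**Theorem 5.** *If $\theta\ne0$ in (10), there are $\varepsilon<1/2$ and a nonanticipating contamination at level $\varepsilon$ such that*

$$E\{X_{n+1}\mid Y_1^n\}=0\quad\text{almost surely, for all }n\ge1 . \tag{12}$$

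*Every predictor then has mean-squared error at least one at every time. In particular, $\varepsilon^*<1/2$.*

### Comparisons

For the first-order autoregression, $\varepsilon_1^*=\varepsilon^*=1/2$ for every $a\ne0$. For the first-order moving average,

$$\frac1{1+\sqrt{1+\theta^2}}=\varepsilon_1^*<\varepsilon_2^*\le\varepsilon^*<\frac12 . \tag{13}$$

Adding independent Gaussian white noise to the autoregression produces, after normalization, a process (10) with $\theta\ne0$. Any amount of such noise in the nominal process therefore lowers $\varepsilon^*$ below $1/2$.

## V. CONCLUSIONS

Under nonanticipating outliers, the angle between the present datum and the predictor space decides whether block operations can approach breakdown point $1/2$. For blocks of size one, it gives the exact value. For first-order processes, the same criterion holds over all predictors.

The margin below $1/2$ in Theorem 2 depends on $m$. We have not proved that $\varepsilon^*<1/2$ for general ARMA$(p,q)$ processes with $q\ge\max(p,2)$, and we do not know the exact value of $\varepsilon^*$ in (13).

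## APPENDIX

For $g\in\mathcal G_m$ and $y\in R^m$, define
$$\Psi_n(y)=\sum_{j\ge1}\psi_j(y)\hat X_{n+j|n}\in\mathcal P_n .$$
Almost surely, the series converges uniformly in $y$. By nonanticipation, $X_{n+j}-\hat X_{n+j|n}$ is independent of $Y_1^n$. Grouping terms by the last time in their block, we obtain

$$\sum_{n=1}^NE\{X_ng_n\}=\sum_{n=m}^NE\{\Psi_n(Y_{n-m+1}^n)\}+o(N), \tag{A.1}$$

uniformly over contaminations.

### Proof of Theorem 1

Let $\varepsilon=1/2$ and $Z_n=-X_n$. Then $Y_n=\tau_nX_n$, where the $\tau_n=1-2V_n$ are independent fair signs. The map $(X,\tau)\mapsto(-X,-\tau)$ preserves the joint law and the observations. Hence $E\{X_n\mid Y_1^{n-1}\}=0$, and $\varepsilon^*\le1/2$. We call this contamination *reflection*.

If $\rho=0$, the process is white and $\varepsilon_1^*=0$. Assume $\rho>0$.

For $\varepsilon<\rho/(1+\rho)$, choose a finite combination $L_n=\sum_jb_j\hat X_{n+j|n}$ with $\|L_n\|=1$ and $\rho'=E\{L_nX_n\}>\varepsilon/(1-\varepsilon)$. Since $V_n$ is independent of $(X,Z_n)$,

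$$E\{L_n\operatorname{sgn}Y_n\}\ge(1-\varepsilon)E\{L_n\operatorname{sgn}X_n\}-\varepsilon E|L_n|=\kappa[(1-\varepsilon)\rho'-\varepsilon]=:\Delta>0 .$$

Take $\psi_j=tb_j\operatorname{sgn}$. By (A.1),
$$e(Z,g)\le1-2t\Delta+t^2\Big(\sum_j|b_j|\Big)^2,$$
which is below one for small $t>0$. Thus $\varepsilon_1^*\ge\rho/(1+\rho)$.

Now let $\varepsilon=\rho/(1+\rho)$ and $Z_n=-R_n\operatorname{sgn}T_n$, where the auxiliary variables $R_n$ are i.i.d. with density $re^{-r^2/2}$ on $r>0$. We have $E\{T_n\mid X_n\}=\rho^2X_n$ and $E\{T_n;\,T_n>0\}=\rho/\sqrt{2\pi}$. For every bounded $\psi$, it follows that

$$E\{T_n\psi(Y_n)\}=[(1-\varepsilon)\rho^2-\varepsilon\rho]\int y\psi(y)\phi(y)\,dy=0 .$$

An element of $\mathcal P_n$ orthogonal to $T_n$ is also orthogonal to $X_n$, so it is independent of $Y_n$. Hence $E\{L\psi(Y_n)\}=0$ for all $L\in\mathcal P_n$. By (A.1), $e(Z,g)\ge1$ for every $g\in\mathcal G_1$. ∎

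### Proof of Theorem 2

If $\rho=1$, Theorem 1 gives $\varepsilon_m^*=1/2$. Let $\rho<1$. We find $\eta>0$, depending only on $m$ and the process, such that every $g\in\mathcal G_m$ has error at least one under some contamination at level $1/2-\eta$.

**Step 1: Decomposition of the predictor.** For $m\ge2$, the function

$$\psi(y_1^m)-\psi(0,y_2^m)-\psi(y_1^{m-1},0)+\psi(0,y_2^{m-1},0)$$

vanishes when $y_1=0$ or $y_m=0$. It differs from $\psi$ by functions of shorter blocks. For $m=1$, we subtract $\psi(0)$ instead. Repeating this and collecting terms by lag, we obtain

$$g_n=\text{constant}+\sum_{i=1}^mg_n^{(i)}+o(1),$$

uniformly in the data. Here $g^{(i)}\in\mathcal G_i$, and each block function of $g^{(i)}$ vanishes when its first or last argument is zero.

Let $\Psi^{(i)}_n$ correspond to $g^{(i)}$, and put

$$\omega_i=\sup_y\|\Psi_n^{(i)}(y)\|,\qquad\omega=\sum_{i=1}^m\omega_i,\qquad\pi_n^{(i)}=\Psi_n^{(i)}(Y_{n-i+1}^n).$$

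By (A.1), it suffices to make the time average of $\sum_iE\pi_n^{(i)}$ nonpositive.

In all the contaminations below, $Y_k$ equals $X_k$, $-X_k$, $0$, or one prescribed constant. Fix one of the at most $4^m$ patterns of these choices on a block. The argument of $\Psi_n^{(i)}$ is then a function of $X_{n-i+1}^n$.

Split $\Psi_n^{(i)}(y)$ into its projection on the span of $X_{n-i+1}^n$ and an independent remainder. The projection is bounded, for all $y$, by $\omega_i$ times the length of a standard Gaussian vector of dimension at most $m$. The remainder has norm at most $\omega_i$ for each $y$. Summing over patterns gives

$$|\pi_n^{(i)}|\le D_{n,i}(X),\qquad E\,D_{n,i}(X)\le C\omega_i,\qquad C=4^m(1+\sqrt m). \tag{A.2}$$

**Step 2: Acceptance probabilities.** The forecast $\hat X_{k|n+1}$ differs from $\hat X_{k|n}$ by a multiple of $X_{n+1}-\hat X_{n+1|n}$. Therefore

$$\mathcal P_n\subset\mathcal P_k+\operatorname{span}(X_{k+1},\dots,X_n),\qquad k\le n. \tag{A.3}$$

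The variable $N_j=X_j-T_j$ is orthogonal to $\mathcal P_j$, and hence to every $X_n$ with $n>j$. By (A.3), it is orthogonal to $\mathcal P_k$ for all $k\ge j$. Also $E\{N_jX_j\}=1-\rho^2>0$. Thus no nontrivial finite combination of $\{X_j,\ j\le k\}$ lies in $\mathcal P_k$, as one sees by pairing it with the $N_j$ of its earliest term.

It follows that, given
$$\mathcal F_k=\sigma(\mathcal P_k,\ X_{2-m},\dots,X_{k-1}),$$
the variable $X_k$ has a positive Gaussian density $p_k(\cdot)$.

Put $w_0=1$. For $k=1,\dots,m$, write $E\{w_{k-1}\mid\mathcal F_k,X_k\}=q_k(X_k)$, with $q_k(\cdot)$ a positive $\mathcal F_k$-measurable function. Using the Metropolis acceptance rule, define

$$u_k=\min\Big\{1,\frac{(p_kq_k)(-X_k)}{(p_kq_k)(X_k)}\Big\},\qquad w_k=w_{k-1}u_k .$$

By induction, $w_k$ is a positive function of $\{X_j,\ j\le k\}$ and is even under $X\mapsto-X$.

For an $\mathcal F_k$-measurable function $F(\cdot)$ with an integrable bound,

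$$E\{w_kF(X_k)\}=E\int\min\{(p_kq_k)(x),(p_kq_k)(-x)\}F(x)\,dx=E\{w_kF(-X_k)\}. \tag{A.4}$$

Choose $\delta>0$ with $P(w_m<\delta)\le1/4$. A centered Gaussian variable $L$ satisfies $P(|L|<\|L\|/4)\le1/4$. Hence

$$E\{w_k|L|\}\ge\delta\|L\|/8,\qquad k\le m. \tag{A.5}$$

**Step 3: Writing a word.** Let $\varepsilon=1/2$. For convenience, shift the time origin so that the observations extend back to time $2-m$.

Given a word $z_1^i$ with $i\le m$, modify reflection by a *run*, which is alive at time $0$. If the run is alive at time $k-1<i$, perform a test with success probability $u_k$. On success, set $Z_k=z_k$. The run is alive at time $k$ if the test succeeds and $V_k=1$. In all other cases, and at all other times, $Z_k=-X_k$.

Let $\mathcal E_k$ be the event that the run is alive at time $k$. Then $P(\mathcal E_k\mid X)=2^{-k}w_k$. We have $Y_k=z_k$ on $\mathcal E_k$, and $Y_k=\tau_kX_k$ otherwise. We claim that

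$$E\{L\psi(Y_{n-m+1}^n)\}=0\quad\text{for all }n\ge1,\ L\in\mathcal P_n,\text{ and bounded }\psi. \tag{A.6}$$

For the empty word, this is the symmetry of reflection. Lengthening the word from $k-1$ to $k$ letters changes only $Y_k$, and only on $\mathcal E_k$, where $-X_k$ is replaced by $z_k$. So we need only consider blocks that contain time $k$.

Let $\tilde Y(v)$ be such a block with entry $v$ at time $k$, entries $z_j$ at times $1\le j<k$, and entries $\tau_jX_j$ elsewhere. Put
$$F(v)=E\{L\psi(\tilde Y(v))\mid X_j,\ j\le k\}.$$
By (A.3), the conditional law of $(L,X_{k+1}^n)$ given $\{X_j,\ j\le k\}$ depends only on $\mathcal P_k$. Thus $F(\cdot)$ is $\mathcal F_k$-measurable. Since the signs in $\tilde Y(v)$ are fair, $F(v)$ is odd under $X\mapsto-X$.

After the change, $\mathcal E_k$ contributes $2^{-k}E\{w_kF(z_k)\}$ to (A.6), which is zero by oddness. Before the change, it contributes $2^{-k}E\{w_kF(-X_k)\}$. Oddness gives $E\{w_kF(-X_k)\}=-E\{w_kF(X_k)\}$, so by (A.4) this is also zero. This proves (A.6).

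**Step 4: Creating negative correlation.** Fix $i$, and choose $y\in R^i$ such that $L=\Psi_i^{(i)}(y)$ has $\|L\|\ge\omega_i/2$. For $i\ge2$, let $B$ be a fair bit, and use the word

$$(By_1,\ y_2,\dots,y_{i-1},\ B'y_i).$$

For $i=1$, let $B=1$ and use the word $(B'y_1)$.

If $B'$ is an independent fair bit, every $E\pi_n^{(j)}$ is zero, by (A.6). We instead set $B'=B$ when $L<0$, and $B'=1-B$ otherwise. This is nonanticipating, because $L\in\mathcal P_i$. We compare the two choices block by block.

- A block that omits time $i$ is unaffected.
- For a block that contains time $i$ but omits time $1$, the bit $B'$ is still fair and independent of $X$, $V$ and the tests. The expectation remains zero.
- For each length $j>i$, at most $m$ blocks contain both times. Each contributes at most $C\omega_j$, by (A.2).
- The remaining term is $\pi_i^{(i)}$. It is unchanged off $\mathcal E_i$, and equals $L\,1\{B=B'=1\}$ on $\mathcal E_i$.

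The expectation of the last term on $\mathcal E_i$ was zero, because $w_i$ is even. By (A.5), it is now

$$-2^{-i-1}P(B=1)\,E\{w_i|L|\}\le-c\,\omega_i,\qquad c=2^{-m-6}\delta .$$

Altogether,

$$\sum_n\sum_jE\pi_n^{(j)}\le-c\,\omega_i+mC\sum_{j>i}\omega_j . \tag{A.7}$$

Let $K=1+2mC/c$, and choose $i$ to maximize $K^i\omega_i$. Then $\sum_{j>i}\omega_j\le\omega_i/(K-1)$ and $\omega\le mK^m\omega_i$. Thus (A.7) is at most $-c'\omega$, where $c'=c/(2mK^m)$.

**Step 5: Lowering the level.** Repeat the run of Step 4 with period $2m$, using fresh auxiliary randomness. No block of length at most $m$ meets two runs. Each period therefore contributes at most $-c'\omega$.

Now use the same rule for $Z$ at level $1/2-\eta$. Each block of observations depends on at most $2m$ of the $V_k$. These can be coupled at the two levels, independently of $X$, so that they differ with probability at most $2m\eta$. By (A.2), each $E\pi_n^{(j)}$ changes by at most $4m\eta C\omega_j$.

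The contribution of a period is thus at most $(-c'+8m^2C\eta)\omega$. The choice $\eta=c'/(8m^2C)$ makes it nonpositive and does not depend on $g$. Hence $\varepsilon_m^*\le1/2-\eta$. ∎

### Proof of Theorem 3

Identify $W_{-j}$ with $z^j$ in the Hardy space $H^2$, and let $Df=(f-f(0))/z$. Then $X_0$ corresponds to $\sigma h$, and $\hat X_{j|0}$ to $\sigma D^jh$. All coefficients are real, so passing to complex spans changes no distances.

(a) Put $d=\max(p,q)$. Each $D^jh$ with $j\ge1$ has the form $r/A$, where $r$ is a polynomial of degree below $d$. By Kronecker's theorem (see [12]), the rank of the Hankel matrix $(h_{i+j+1})_{i,j\ge0}$ equals the degree $d$ of the rational function $h$. So $\mathcal P_0$ consists of all such $r/A$. If $p>q$, it contains $h$.

Let $p\le q$. The function $J(z)=z^qA(1/z)/A(z)$ has norm one, and its numerator is a polynomial of degree $q$. For $\deg r\le q$,

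$$\langle r/A,J\rangle=\frac1{2\pi}\int_0^{2\pi}\frac{e^{-iqt}\,r(e^{it})}{A(e^{-it})}\,dt=r_q ,$$

where $r_q$ is the coefficient of $z^q$ in $r$. Thus $J$ spans the orthogonal complement of $\mathcal P_0$ in $\{r/A:\deg r\le q\}$. The distance from $X_0$ to $\mathcal P_0$ is therefore $\sigma|\theta_q|$.

(b) Douglas, Shapiro and Shields, [5], proved that the span of $\{D^jh,\ j\ge0\}$ is dense in $H^2$ if and only if $h$ has no pseudocontinuation. Since $D$ is bounded and onto, the span of $\{D^jh,\ j\ge1\}$ is then also dense. Hence $\rho=1$.

(c) The logarithm of the spectral density is real-analytic, so $h$ is analytic in a disc of radius greater than one. By [5], such a function is either rational or has a dense span of backward shifts. The claim follows from (a), (b) and Theorem 2. ∎

### Proof of Theorem 4

Here $\hat X_{n+1|n}=\sigma\theta W_n$ and $\rho=(1+\theta^2)^{-1/2}$. Let $\varepsilon\le1/2$ and $I_n=1\{|Y_n|\le\delta\}$. Consider the operation

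$$g_{n+1}=t\,\theta\,(1-I_n+I_{n-1})\operatorname{sgn}Y_n ,$$

which belongs to $\mathcal G_2$. Since $E\{W_n\mid X_n\}=\rho X_n$,

$$E\{W_n(1-I_n)\operatorname{sgn}Y_n\}\ge\kappa[(1-\varepsilon)\rho e^{-\delta^2/2}-\varepsilon]+E\{V_nI_n|W_n|\}. \tag{A.8}$$

Put $k_\varepsilon(w)=(1-\varepsilon)e^{-\theta^2w^2/2}-\varepsilon$, and note that $k_\varepsilon(w)\ge-|w|$. We have $E\{W_n\operatorname{sgn}(W_n+\theta w)\}=\kappa e^{-\theta^2w^2/2}$. Conditioning on the past, and using $\kappa<1$, we obtain

$$\begin{aligned}E\{W_nI_{n-1}\operatorname{sgn}Y_n\}&\ge\kappa E\{I_{n-1}k_\varepsilon(W_{n-1})\}\\&\ge\kappa(1-\varepsilon)E\{k_\varepsilon(W_0);\,|X_0|\le\delta\}-E\{V_{n-1}I_{n-1}|W_{n-1}|\}.\end{aligned} \tag{A.9}$$

When (A.8) and (A.9) are added and averaged over $n$, their last terms telescope. The resulting lower bound is $\kappa\Delta$, where

$$\Delta=(1-\varepsilon)\rho e^{-\delta^2/2}-\varepsilon+(1-\varepsilon)E\{k_\varepsilon(W_0);\,|X_0|\le\delta\}.$$

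At $\varepsilon=\rho/(1+\rho)$, the first two terms sum to $O(\delta^2)$. Given $X_0=0$, the variable $W_0$ is centered Gaussian with variance $1-\rho^2$. Therefore

$$E\{k_\varepsilon(W_0)\mid X_0=0\}=(1-\varepsilon)\big[(1+\theta^2(1-\rho^2))^{-1/2}-\rho\big]>0 .$$

The third term of $\Delta$ is thus positive and of order $\delta$. So $\Delta>0$ for some small $\delta$, and this remains true for slightly larger $\varepsilon$. By (A.1), a small $t>0$ then gives $\sup_Ze(Z,g)<1$. ∎

### Proof of Theorem 5

Rescale the process so that $\sigma=1$. Put $b=a+\theta$ and $S_n=\hat X_{n+1|n}$. Then

$$X_n=S_{n-1}+W_n,\qquad S_n=aS_{n-1}+bW_n=bX_n-\theta S_{n-1}.$$

It suffices to arrange that $E\{S_n\mid Y_1^n\}=0$ for all $n$. We do so by keeping the conditional law of $S_n$ inside a fixed cone of centered measures.

**Step 1: Notation and constants.** Write $\nu(f)=\int f\,d\nu$. For a finite measure $\nu$, let $Q_y$ be the image of $\phi(y-s)\nu(ds)$ under $s\mapsto by-\theta s$, and let $\mu=\int Q_y\,dy$. If $\nu$ is the law of $S_{n-1}$, then $dy\,Q_y(dt)$ is the law of $(X_n,S_n)$, and $\mu$ is the law of $S_n$. With $t_\pm=\max(\pm t,0)$, put

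$$M^\pm(y)=Q_y(t_\pm),\qquad M=M^++M^-,\qquad O=\min(M^+,M^-).$$

All these quantities increase with $\nu$.

Let $\lambda_+$ and $\lambda_-$ be Lebesgue measure on $[1,2]$ and $[-2,-1]$, and let $\lambda=\lambda_++\lambda_-$. For $\nu=\lambda_\pm$, we have $O(y)>0$ whenever $by/\theta$ is interior to the corresponding interval. This is where $\theta\ne0$ is used. Hence there is $c>0$ such that

$$\int O\,dy\ge c\quad\text{and}\quad\mu\ge c\lambda,\qquad\text{for both }\nu=\lambda_+\text{ and }\nu=\lambda_- . \tag{A.10}$$

Put $c_0=c/12$ and $r=c_0/36$. Choose $k\ge2$ with $|a|^k<r$, and let $U(s)=1+|s|^k$. There are $R,K>0$ such that

$$E\,U(as+bW_0)\le rU(s)+K\,1\{|s|\le R\}. \tag{A.11}$$

Let $\mathcal C$ be the cone of nonzero measures $\nu$ that have $\nu(U)<\infty$, have mean zero, and satisfy

$$\nu\ge\alpha\,\nu(U)\lambda_+\qquad\text{or}\qquad\nu\ge\alpha\,\nu(U)\lambda_- .$$

We take $\alpha>0$ so small that $\mathcal C$ contains the stationary law of $S_0$ and $\alpha\lambda(U)\le1/2$. Step 3 imposes two more upper bounds on $\alpha$, which depend only on $a$ and $\theta$. Finally, we choose $\varepsilon\in[1/4,1/2)$ with

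$$(1-2\varepsilon)(r+K)\le c\alpha/8 . \tag{A.12}$$

**Step 2: Cancelling the mean.** Let $\nu\in\mathcal C$, normalized by $\nu(U)=1$. Since $\mu$ is centered, $\int M^+dy=\int M^-dy=:\ell$. By (A.10) and (A.11),

$$\int O\,dy\ge c\alpha,\qquad\mu\ge c\alpha\lambda,\qquad\ell\le\mu(U)\le r+K .$$

Thus $\mu'=\varepsilon\mu-c_0\alpha\lambda$ is a positive measure. Its restrictions $\mu'_\pm$ to the two half-lines both have first absolute moment $\ell'=\varepsilon\ell-c\alpha/8$. Define

$$\beta=\frac{(1-2\varepsilon)\ell+c\alpha/8}{(1-\varepsilon)\int O\,dy},\qquad f^\pm=(1-\varepsilon)(M^\mp-\beta O).$$

By (A.12), $0\le\beta\le1/2$. Therefore

$$M^\mp/4\le f^\pm\le M^\mp,\qquad\int f^\pm dy=\ell'\ge\ell/4 . \tag{A.13}$$

For a function $z\ge0$ with $\int z\,dy=c_0\alpha$, to be chosen in Step 3, put

$$F_y=\frac{f^+(y)\mu'_++f^-(y)\mu'_-}{\ell'}+z(y)\lambda,\qquad\nu_y=(1-\varepsilon)Q_y+F_y .$$

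Then $\int F_y\,dy=\varepsilon\mu$. The first moment of $\nu_y$ is $(1-\varepsilon)(M^+-M^-)+f^+-f^-=0$. By (A.13),

$$\nu_y(U)\le G(y)+z(y)\lambda(U),\qquad G(y)=Q_y(U)+4M(y)\mu(U)/\ell, \tag{A.14}$$

and $\int G\,dy=9\mu(U)$.

**Step 3: Staying in the cone.** We find a number $\Lambda\ge0$ and a function $H\ge0$ such that

$$G\le\Lambda M+H,\qquad\int H\,dy\le18r,\qquad F_y\ge[z(y)+\alpha\Lambda M(y)]\lambda_\pm, \tag{A.15}$$

where the last inequality holds for at least one sign, depending on $y$.

If $\nu([-R,R])\le r/K$, then (A.11) gives $\mu(U)\le2r$. In this case, take $\Lambda=0$ and $H=G$.

Suppose instead that $\nu([-R,R])>r/K$. The Gaussian transition density is bounded below on compact sets, so $\mu\ge\gamma\lambda$ for some $\gamma>0$ independent of $\nu$ and $\alpha$. In particular, $\ell\ge\gamma$.

We require $c_0\alpha\le\gamma/8$, which gives $\mu'\ge\gamma\lambda/8$. The larger of $f^\pm$ is at least $M/8$, and $\ell'\le r+K$. So, for one sign,

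$$F_y\ge[z(y)+\gamma'M(y)]\lambda_\pm,\qquad\gamma'=\frac{\gamma}{64(r+K)} .$$

Let $U_0(t)=U(t)\,1\{U(t)>\Lambda_0|t|\}$. By dominated convergence, we can fix $\Lambda_0$ so that $E\,U_0(as+bW_0)\le r$ for all $|s|\le R$. Together with (A.11), this gives $E\,U_0(as+bW_0)\le rU(s)$ for all $s$. Hence $\mu(U_0)\le r$. Now take

$$H(y)=Q_y(U_0),\qquad\Lambda=\Lambda_0+4(r+K)/\gamma,$$

and require $\alpha\Lambda\le\gamma'$. This proves (A.15) in the second case.

Since $36r=c_0$, we can take $z=2\alpha H+\zeta\phi$, with $\zeta\ge0$ chosen so that $\int z\,dy=c_0\alpha$. By (A.14) and (A.15),

$$\alpha\nu_y(U)\le\alpha\Lambda M(y)+\alpha H(y)+z(y)/2\le\alpha\Lambda M(y)+z(y).$$

Comparing with the last inequality in (A.15), we conclude that $\nu_y\in\mathcal C$ for almost every $y$.

**Step 4: The contamination.** Suppose that the conditional law of $S_{n-1}$ given $Y_1^{n-1}$ lies in $\mathcal C$. This is true for $n=1$. Apply Steps 2 and 3 to its normalized multiple $\nu$.

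Draw $Z_n$ from the density

$$y\mapsto\frac{dF_y}{d(\varepsilon\mu)}(S_n),$$

which integrates to one because $\int F_y\,dy=\varepsilon\mu$. The formulas above are measurable in $Y_1^{n-1}$, and $S_n$ is determined by $\{X_j,\ j\le n\}$. The contamination is therefore nonanticipating.

The pair $(W_n,V_n)$ is independent of $(S_{n-1},Y_1^{n-1})$. Hence, given $Y_1^{n-1}$, the law of $(Y_n,S_n)$ is proportional to $dy\,\nu_y(dt)$. The conditional law of $S_n$ given $Y_1^n$ is then a multiple of $\nu_{Y_n}$, and lies in $\mathcal C$.

By induction, $E\{X_{n+1}\mid Y_1^n\}=E\{S_n\mid Y_1^n\}=0$ for all $n$. ∎
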